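\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb,mathrsfs}
\def\code#1{\mathbf{#1}}
\def\N{\mathbf{N}}
\def\G{\mathbf{G}}
\def\B{\mathbf{B}}
\def\cB{\mathscr{B}}
\def\cC{\mathscr{C}}
\def\cT{\mathscr{T}}
\def\live{\mathit{live}}
\def\step{\mathit{step}}
\def\tick{\mathit{tick}}
\begin{document}

\title{A Piecewise Linear Data Type Separating Deterministic from
Nondeterministic Completeness in NRB Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Breuer and Pickin expect completeness of the NRB verification logic to
carry over from deterministic to nondeterministic programs. This paper
shows that, for a fixed data type, it need not. We give a finite set of
piecewise linear operations on records of five integers such that each
deterministic, non-recursive program over them reaches a bounded number
of configurations, whatever its input. The program may use any number of
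records, copy them, and compare their fields by Presburger formulae or
even by polynomial inequalities. For such programs with Presburger
guards, NRB with Presburger assertions is complete and expressive, and
correctness is decidable. Yet the correctness problem of one fixed
nondeterministic program over the same operations is $\Pi^0_1$-complete,
so no sound, effective logic is complete for it.
\end{abstract}

\section{Introduction}

NRB is a Hoare logic for programs that may exit through a
$\code{return}$, $\code{break}$, $\code{goto}$ or exception as well as
normally. It was developed for checking large bodies of C code, and is
applied after the operations on data have been abstracted to piecewise
linear assignments to integer variables. Its guards and assertions are
formulae of Presburger arithmetic. Breuer and Pickin \cite{BP} state
completeness and expressiveness theorems for it, the former for
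deterministic programs only. They leave the nondeterministic case open
and judge a positive answer probable.

The question needs some care, because its two extreme readings are
settled by classical arguments. If all piecewise linear assignments are
allowed and assertions stay in Presburger arithmetic, then the programs
include counter machines and no sound, effective logic is complete even
for the deterministic ones \cite{BT}. So the theorems of \cite{BP} need
an expressiveness hypothesis. If assertions may use all of first-order
arithmetic, then Cook's argument \cite{Cook} gives relative completeness
with or without determinism. Between these lies the situation of an
analyst who has chosen an abstraction, that is, a \emph{data type} with
finitely many piecewise linear operations. Suppose that the two theorems
do hold, with Presburger assertions, for all deterministic programs over
that data type. Do they then hold for the nondeterministic programs?

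We show that they need not. Programs are non-recursive throughout, as
the NRB rule for calls has no provision for recursion. Over the data
type constructed here every deterministic program \emph{unwinds}: the
number of configurations it reaches is bounded independently of its
input. Both theorems follow for these programs. Nondeterministic
programs over the same data type simulate arbitrary counter machines.

The closest earlier work is on the power of nondeterminism in dynamic
logic \cite{BHT}. Stolboushkin and Taitslin \cite{ST} used infinite
Burnside groups to make deterministic programs unwind while
nondeterministic ones do not. Urzyczyn \cite{Urz}, Kfoury \cite{Kf} and
Stolboushkin \cite{Sto} gave further constructions, the last two also
covering parameterless recursion, which we do not treat. Cook and
Rackoff \cite{CR} confine pebble automata in a related way. The use of
unwinding to separate the two kinds of program is thus well known.
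Those examples, however, are abstract structures that a program sees
only through equality tests, and the proofs depend on how little it can
see. In the setting of \cite{BP} nothing is hidden. The operations must
be piecewise linear maps on integers, and a guard may order two records,
compare linear combinations of their fields, or test congruences. We
know of no earlier example that meets these requirements. Ours also
withstands polynomial guards.

Several ingredients come from other subjects. The data type contains two
aperiodic clocks of the multiplicative kind used by Kari \cite{Kari}.
Our upper bound on the behaviours of a deterministic program uses an
induction on dimension suggested by Buzzi's theorem that piecewise
isometries have zero entropy \cite{Buzzi}. It needs a separate proof,
since our maps contract in some directions only, and piecewise affine
contractions can have positive entropy \cite{KR}.

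Section~\ref{sec:model} fixes the semantics and defines the data type.
Section~\ref{sec:nondet} shows that it has arbitrarily long computations
and deduces incompleteness. Section~\ref{sec:det} shows that no
deterministic program can follow them, and deduces completeness.

In outline, each operation appends a digit to a number that must stay
close to a moving target. The tolerance is usually generous but is
occasionally very small, and then a long block of recent digits has to
be right. Every long computation must therefore contain exponentially
many different blocks of digits. Nondeterministic choice supplies them.
A deterministic program would have to draw them from its own state, and
the operations release information from the state too slowly for that.

\section{Semantic Model}
\label{sec:model}

We use the language $\cC$ of \cite{BP}. It has piecewise linear
assignments, sequencing, guarded statements $b\to P$, choice
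$P\shortmid Q$, the loop $\code{do}\ P$ with $\code{break}$, labels,
exceptions and parameterless calls. Guards and preconditions belong to
$\cB$, which is Presburger arithmetic. An exit has a \emph{colour}
$\N$, $\mathbf R$, $\B$, $\G_l$ or $\mathbf E_k$, according as it is
normal or by return, break, goto or exception. A postcondition $q$
amounts to one formula of $\cB$ for each colour, its \emph{component}
of that colour \cite[Proposition~1]{BP}. A program is
\emph{deterministic} if each choice in it has the form
$b\to P\shortmid\lnot b\to Q$.

Programs are assumed to be well formed. That is, calls are not
recursive, subroutine bodies exit only by return or exception, neither
programs nor subroutine bodies have free labels, and each label marks
one point. With its calls expanded, a program is a finite flowchart. A
\emph{configuration} is a point of the flowchart together with a state.

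The triple $\{p\}\,P\,\{q\}$ is \emph{true} if every execution that
starts in $p$ and exits does so in a state satisfying the component of
$q$ for that exit. The transition model of \cite{BP} only approximates
execution when there are labels, and we use execution itself. Our
counterexample has no labels. The rules of NRB are those of
\cite[Table~1]{BP}, with exits of other colours passed through as in
Theorem~1 of that paper. Derivations are finite, and may use any valid
implication between assertions as a side condition.

\begin{definition}
A program \emph{unwinds} if there is a constant that bounds, for every
configuration, the number of configurations reachable from it.
\end{definition}

The following is the usual argument of Floyd and Cook, adapted to the
NRB rules.

\begin{proposition}
\label{prop:floyd}
If $P$ unwinds, then every true triple $\{p\}\,P\,\{q\}$ is derivable in
NRB. Moreover the weakest precondition $\mathrm{wp}(P,q)$ is expressed
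by a formula of $\cB$ computable from $P$ and $q$.
\end{proposition}

\begin{proof}
Reachability between configurations in at most $n$ steps is effectively
definable in $\cB$. Since $P$ unwinds, the relations for $n$ and $n+1$
coincide for some $n$, which can be found because $\cB$ is decidable.
Thus reachability is effectively definable, and so is
$\mathrm{wp}(P,q)$.

Now consider the executions that start in $p$. For each occurrence $Q$
of a statement in the expanded program, let $p_Q$ describe the states in
which control enters $Q$ at its beginning. Let $q_Q$ describe, colour by
colour, the states in which control leaves $Q$. Here every execution of
a $\code{goto}\ l$ inside $Q$, with $l$ declared outside $Q$, counts as
leaving with colour $\G_l$. Let $p_l$ describe the states at all the
$\code{goto}\ l$ statements. These sets are all definable in $\cB$.

We derive $\G_l\,p_l\triangleright\{p_Q\}\,Q\,\{q_Q\}$, with one
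assumption for each label in scope, by induction on $Q$. The $\G_l$
component of each $q_Q$ implies $p_l$, so we may always weaken a
postcondition to one with those components.

Atomic statements follow from their axioms by weakening, and
$p_Q\to p_l$ holds when $Q$ is $\code{goto}\ l$. For $Q_1;Q_2$, the $\N$
component of $q_{Q_1}$ is $p_{Q_2}$, so [seq] applies. The rule [try]
applies in the same way to the $\mathbf E_k$ component. For $b\to Q_1$
we have $p_{Q_1}=b\land p_Q$, and for $Q_1\shortmid Q_2$ we have
$p_{Q_1}=p_{Q_2}=p_Q$. For $\code{do}\ Q_1$, use the invariant
$p_{Q_1}$, which is implied by $p_Q$ and by the $\N$ component of
$q_{Q_1}$; the $\B$ component of $q_{Q_1}$ is the $\N$ component of
$q_Q$. For a call, apply [sub] to the expanded body. For $Q_1:l$ we have
$q_Q=q_{Q_1}\lor\N p_l$, so [frm] applies after weakening. For
$\code{label}\ l.Q_1$, the $\G_l$ component of $q_{Q_1}$ is $p_l$, so
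[lbl] applies. Finally, $p\to p_P$ holds, and $q_P\to q$ holds if the
given triple is true. \qed
\end{proof}

\begin{definition}
A \emph{data type} consists of a list of integer fields and finitely
many \emph{operations}, each a deterministic, loop-free block of guarded
assignments to a record with those fields. A program is \emph{over} the
data type if its variables are grouped into finitely many such records,
called \emph{registers}, and it changes them only by applying an
operation to a register or by copying one register to another. Its
guards and assertions are unrestricted, and may mention all fields of
all registers.
\end{definition}

\begin{table}[t]
\caption{The data type $\cT$, with fields $u,x,y,z,g$. The constants are
$\rho=2^{62}$ and $\beta=2\rho$. There is one operation $\step_{c,d}$
for each pair of integers with $0\le c<\rho$ and $|d|\le6\beta$.}
\label{tab:type}
\[
\begin{array}{r@{~}c@{~}l}
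\live&\equiv& u\le y<3u\ \land\ u\le z<3u\ \land\ u-y<x-z<y-u\\[1.5ex]
\step_{c,d}&\equiv&\live\to\{\ x=9*(x+d*u+c*g);\\
&&\phantom{\live\to\{\ }y=(2y<3u)\ ?\ 18\beta*y:6\beta*y;\\
&&\phantom{\live\to\{\ }z=(5z<9u)\ ?\ 15\beta*z:5\beta*z;\\
&&\phantom{\live\to\{\ }g=9\beta*g;\quad u=9\beta*u\ \}\\
&\shortmid&\lnot\live\to\code{skip}
\end{array}
\]
\end{table}

Our data type $\cT$ is shown in Table~\ref{tab:type}. We have made no
attempt to keep its constants small. A live record has $u>0$, and is
best understood through the ratios
\[
\xi=x/u,\qquad\theta=y/u,\qquad\varphi=z/u,\qquad\gamma=g/u .
\]
Being live means that $\theta,\varphi\in[1,3)$ and
\begin{equation}
|\xi-\varphi|<\theta-1 .
\label{eq:live}
\end{equation}
So $\varphi$ is the target and $\theta-1$ the tolerance, and in
particular $-1<\xi<5$. On a live record, $\step_{c,d}$ fixes $\gamma$
and sends
\begin{equation}
\xi\ \mapsto\ (\xi+d+c\gamma)/\beta .
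\label{eq:xi}
\end{equation}
It multiplies $\theta$ by $2$ or $2/3$, and $\varphi$ by $5/3$ or $5/9$,
keeping both in $[1,3)$. In other words it translates
$(\log_3\theta,\log_3\varphi)$ by $(\log_32,\log_35)$ on the torus
$(\mathbb R/\mathbb Z)^2$, whatever $c$ and $d$ may be.

We call $(c,d)$ the \emph{digit} of the step. A \emph{path} of length
$T$ is a sequence of $T+1$ live integer records, each after the first
obtained from its predecessor by a step.

\begin{proposition}
\label{prop:variety}
For each $m\ge1$ there is $T_m$ such that the digit sequence of every
path of length $T_m$ contains at least $2^m$ different blocks of $m$
consecutive digits.
\end{proposition}

\begin{proof}
By unique factorisation, $1$, $\log_32$ and $\log_35$ are linearly
independent over $\mathbb Q$. By Kronecker's theorem every forward orbit
of the translation is dense. By compactness, the time needed to enter a
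given nonempty open set is bounded over all starting points.

Put $\eta=\beta^{-m}$. Then every sufficiently long path has, for each
$0\le j<2^m$, a time $t\ge m$ at which
\[
1<\theta<1+\eta,\qquad 1+10j\eta<\varphi<1+(10j+1)\eta .
\]
By \eqref{eq:live}, the values of $\xi$ at two of these times differ by
more than $7\eta$. If the two times were preceded by the same $m$
digits, then by \eqref{eq:xi} and $-1<\xi<5$ the values would differ by
less than $6\eta$. \qed
\end{proof}

\section{Incompleteness for nondeterministic programs}
\label{sec:nondet}

We must first show that long paths exist at all. The difficulty is that
a small tolerance constrains many preceding digits, and those digits
have their own targets to meet. We will choose the digits at random and
show by Fourier expansion that, for a suitable $\gamma$, all the targets
are met with positive probability.

In this section $\|s\|$ is the distance from $s$ to the nearest integer.
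Put $\alpha=\log_32$ and $\varepsilon_t=\frac12\|(t+1)\alpha\|$. The
first proposition is a small-divisor estimate of a classical kind
\cite{HL}. It says that in any interval of time the $\varepsilon_t$ are
not too small on average, once the smallest is set aside.

\begin{proposition}
\label{prop:small}
If $i$ minimises $\varepsilon_t$ over $s\le t\le s+L$, where $s\ge0$,
then the product of the other $L$ values $\varepsilon_t$ in this range
is at least $2^{-12L}$.
\end{proposition}

\begin{proof}
We have $\|(t-i)\alpha\|\le2\varepsilon_t+2\varepsilon_i\le
4\varepsilon_t$. Treating the two sides of $i$ separately, it is enough
to prove, for every $L\ge1$, that
\begin{equation}
\prod_{n=1}^L\|n\alpha\|\ge2^{-10L}.
\label{eq:prod}
\end{equation}
For $q\ge1$ and $p\ge0$ we have $|2^q-3^p|\ge1$, and hence
$\|q\alpha\|\ge\ln(1+2^{-q})/\ln3\ge8^{-q}$. By Dirichlet's theorem
there are coprime $p,q$ with $1\le q\le2L$ and
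$|q\alpha-p|\le1/(2L)$.

If $n=jq\le L$, then $\|n\alpha\|=j|q\alpha-p|\ge8^{-q}$. There are at
most $L/q$ such $n$, so they contribute at least $8^{-L}$.

For the other $n\le L$ we have $|n\alpha-np/q|\le1/(2q)$, so
$\|n\alpha\|\ge\frac12\|np/q\|$. Over a full set of nonzero residues
modulo $q$ these lower bounds have product
\[
\prod_{j=1}^{q-1}\frac{\|j/q\|}{2}
=\frac{\lfloor\frac{q-1}2\rfloor!\,\lceil\frac{q-1}2\rceil!}{(2q)^{q-1}}
\ge\frac{(q-1)!}{(4q)^{q-1}}\ge(4\mathrm e)^{-q}\ge11^{-q}.
\]
These $n$ are covered by $\lceil L/q\rceil$ such sets, each factor is at
most $1$, and $q\lceil L/q\rceil\le2L$. So they contribute at least
$121^{-L}$. Since $8\cdot121<2^{10}$, \eqref{eq:prod} follows. \qed
\end{proof}

The next proposition selects $\gamma$. Write
$e(s)=\exp(2\pi\mathrm is)$, $\langle k\rangle=\max(1,|k|)$ and
$\mu(s)=\rho^{-1}\sum_{c=0}^{\rho-1}e(-cs)$. For $L\ge1$ define
\begin{equation}
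S_L(\gamma)=\sum_{i=0}^L\ \sum_{n_0,\dots,n_{L-1}\ne0}\
\prod_{\substack{0\le j\le L\\ j\ne i}}\langle k_j\rangle^{-2}
\prod_{j=0}^{L-1}|\mu(n_j\gamma)| ,
\label{eq:S}
\end{equation}
where the $n_j$ are integers, $n_{-1}=n_L=0$, and
$k_j=n_j-\beta n_{j-1}$.

\begin{proposition}
\label{prop:gamma}
There is $\gamma\in[0,1]$ with
$\sum_{L\ge1}2^{25L}S_L(\gamma)\le\frac12$.
\end{proposition}

\begin{proof}
Fix a term of \eqref{eq:S}. Cut $\{0,\dots,L-1\}$ into intervals, ending
an interval at $j$ whenever $|n_{j+1}|<\rho|n_j|$ or $j+1=i$. Note that
$j=L-1$ meets the first condition. Within an interval the $|n_j|$ grow
by a factor of at least $\rho$ at each index.

Consider an interval $I$ with $h$ elements, ending at $j$. Then
$|n_j|\ge\rho^{h-1}$. If $j+1\ne i$, then
\[
|k_{j+1}|\ge2\rho|n_j|-|n_{j+1}|>\rho^h,\qquad\text{so}\qquad
\langle k_{j+1}\rangle^{-1/2}\le\rho^{-h/2}.
\]
At most one interval has $j+1=i$. For that one, the growth condition
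makes the $\rho^h$ sums $\sum_{l\in I}c_ln_l$ with $0\le c_l<\rho$
distinct. By Parseval's identity $\prod_{l\in I}\mu(n_l\gamma)$ has norm
$\rho^{-h/2}$ in $L^2[0,1]$, and so norm at most that in $L^1[0,1]$.
Bounding the remaining factors $|\mu|$ by $1$, we find that the integral
of our term over $\gamma\in[0,1]$ is at most
\[
\rho^{-L/2}\prod_{j\ne i}\langle k_j\rangle^{-3/2}.
\]
The $L$ numbers $k_j$ with $j\ne i$ determine all the $n_j$, working
forwards from $n_{-1}=0$ and backwards from $n_L=0$. Also
$\sum_{k\in\mathbb Z}\langle k\rangle^{-3/2}<8$. Hence
\[
\int_0^1S_L(\gamma)\,d\gamma\le(L+1)\,8^L\rho^{-L/2}\le2^{-27L}.
\]
The series in the statement thus has integral at most
$\sum_{L\ge1}4^{-L}=\frac13$. \qed
\end{proof}

\begin{proposition}
\label{prop:paths}
There are paths of every length.
\end{proposition}

\begin{proof}
Take $\gamma$ from Proposition~\ref{prop:gamma}. Start the clocks at
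$\theta_0=\varphi_0=2$ and let $\theta_t,\varphi_t$ be their later
values. Then $\log_3\theta_t$ is the fractional part of $(t+1)\alpha$,
so $0<\varepsilon_t<\theta_t-1$. On $\mathbb R/\mathbb Z$ define the
tent functions
\[
W_t(\zeta)=\varepsilon_t^{-1}
\max\bigl(0,\,1-\|\zeta-\varphi_t\|/\varepsilon_t\bigr).
\]
Their Fourier coefficients satisfy $\widehat W_t(0)=1$ and
$|\widehat W_t(k)|=(\sin(\pi k\varepsilon_t)/\pi k\varepsilon_t)^2$ for
$k\ne0$. Thus
\begin{equation}
|\widehat W_t(k)|\le
\min\bigl(1,\ \varepsilon_t^{-2}\langle k\rangle^{-2}\bigr).
\label{eq:decay}
\end{equation}

Given $T$, run \eqref{eq:xi} backwards modulo $1$ at random. That is,
choose $\zeta_T$ uniformly in $\mathbb R/\mathbb Z$ and
$c_0,\dots,c_{T-1}$ uniformly in $\{0,\dots,\rho-1\}$, all
independently, and put $\zeta_t=\beta\zeta_{t+1}-c_t\gamma$. Let $Z_T$
be the expectation of $\prod_{t=0}^TW_t(\zeta_t)$, and put $Z_{-1}=1$.
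We claim that $Z_T>0$.

Expand each $W_t$ in its absolutely convergent Fourier series, with
frequency $k_t$. Put $n_{-1}=0$ and $n_t=\beta n_{t-1}+k_t$. Then
$\sum_{t\le T}k_t\zeta_t=n_T\zeta_T-\gamma\sum_{t<T}n_tc_t$ modulo $1$.
Only the terms with $n_T=0$ survive the expectation, and so
\[
Z_T=\sum_{n_0,\dots,n_{T-1}\in\mathbb Z}\
\prod_{t=0}^T\widehat W_t(n_t-\beta n_{t-1})
\prod_{t=0}^{T-1}\mu(n_t\gamma)\qquad(n_{-1}=n_T=0).
\]
Group the terms by the largest $s\le T$ with $n_{s-1}=0$, and put
$L=T-s$. Since $\mu(0)=\widehat W_T(0)=1$, the sum factors as
\begin{equation}
Z_T=Z_{T-1}+\sum_{L=1}^Tw_{T,L}\,Z_{T-1-L},
\label{eq:renew}
\end{equation}
where
\[
w_{T,L}=\sum_{n_s,\dots,n_{T-1}\ne0}\
\prod_{t=s}^T\widehat W_t(n_t-\beta n_{t-1})
\prod_{t=s}^{T-1}\mu(n_t\gamma)\qquad(n_{s-1}=n_T=0).
\]
Use the first bound in \eqref{eq:decay} at the time in $[s,T]$ that
minimises $\varepsilon_t$, and the second at all other times.
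Proposition~\ref{prop:small} then gives
$|w_{T,L}|\le2^{24L}S_L(\gamma)$.

We now show $Z_T\ge\frac12Z_{T-1}>0$ by the induction familiar from
cluster expansions and the local lemma \cite{SS}. The inequalities for
smaller indices give $0<Z_{T-1-L}\le2^LZ_{T-1}$. So by \eqref{eq:renew}
and the choice of $\gamma$,
\[
Z_T\ge Z_{T-1}\Bigl(1-\sum_{L\ge1}2^{25L}S_L(\gamma)\Bigr)
\ge\tfrac12Z_{T-1}.
\]

Hence some outcome has $\|\zeta_t-\varphi_t\|<\varepsilon_t$ for all
$t\le T$. Lift $\zeta_t$ to a real $\xi_t$ with
$|\xi_t-\varphi_t|<\varepsilon_t$, so that \eqref{eq:live} holds at each
time. Then $d_t=\beta\xi_{t+1}-\xi_t-c_t\gamma$ is an integer, and
$|d_t|\le6\beta$ because $\xi_t,\xi_{t+1}\in(-1,5)$. Thus the $\xi_t$
obey \eqref{eq:xi} with digits $(c_t,d_t)$.

With these digits fixed, the $\xi_t$ depend continuously on $\xi_0$ and
$\gamma$, and the finitely many inequalities \eqref{eq:live} are strict.
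We may therefore replace $\xi_0$ and $\gamma$ by nearby rationals.
Taking for $u$ a common denominator gives an integer record that begins
a path of length $T$. \qed
\end{proof}

Long paths are all that is needed to count. Fix a while-program $C$ over
natural-number counters, using increments, decrements of nonzero
counters and tests for zero, such that the set of $n$ for which $C$
halts from $(n,0,\dots,0)$ is $\Sigma^0_1$-complete \cite{Minsky}.
Represent counter $j$ by two registers $X_j,Y_j$, the value $v$ being
represented when
\[
Y_j.u>0\ \land\ X_j.u=(9\beta)^v\,Y_j.u .
\]
Let $\tick(X)$ be the guard $\live(X)$ followed by the nondeterministic
choice of one of the statements $\step_{c,d}(X)$. It either blocks or
multiplies $X.u$ by $9\beta$. Obtain a program $\widetilde C$ over $\cT$
from $C$ by writing $\tick(X_j)$ for an increment, $\tick(Y_j)$ for a
decrement, and $X_j.u=Y_j.u$ for a test for zero. Let $p_n\in\cB$ say
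that the registers represent $(n,0,\dots,0)$.

Every execution of $\widetilde C$ from $p_n$ follows the computation of
$C$ until it blocks or exits. So none exits if $C$ does not halt.
Conversely, suppose that $C$ halts in $T$ steps. Put in every register a
record that begins a path of length $T$, and then multiply all the
fields of $X_1$ by $(9\beta)^n$, which leaves its ratios unchanged. This
state satisfies $p_n$, and the execution in which each register follows
the digits of the path exits normally. So
$\{p_n\}\,\widetilde C\,\{\bot\}$ is true exactly when $C$ does not halt
from $(n,0,\dots,0)$.

The NRB rules are sound for programs without labels, and their theorems
are recursively enumerable because $\cB$ is decidable. Also, a formula
of $\cB$ for $\mathrm{wp}(\widetilde C,\bot)$ would let us decide all
these triples. We have proved:

\begin{theorem}[Incompleteness]
\label{thm:inc}
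For the nondeterministic program $\widetilde C$ over $\cT$, which has no
labels, calls or exceptions, the set of $n$ such that
$\{p_n\}\,\widetilde C\,\{\bot\}$ is true is $\Pi^0_1$-complete. Hence
NRB with assertions in $\cB$, like any sound logic whose theorems are
recursively enumerable, fails to prove infinitely many of these true
triples. The weakest precondition $\mathrm{wp}(\widetilde C,\bot)$ is
not expressible in $\cB$.
\end{theorem}

\section{Completeness for deterministic programs}
\label{sec:det}

We begin with a general bound on what can be learned by watching the
signs of polynomials while applying matrices to a vector. From now on
$\|\cdot\|$ is the Euclidean or operator norm.

\begin{definition}
A finite set $\mathcal M$ of invertible real $N\times N$ matrices is
\emph{tame} if there are a constant $K\ge1$ and, for each $T$, a set
$\mathcal D_T$ of at most $(T+1)^K$ invertible matrices, such that every
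product of at most $T$ members of $\mathcal M$ has the form $UD$ with
$D\in\mathcal D_T$ and $\|U\|,\|U^{-1}\|\le K$.
\end{definition}

Let $\Phi$ be a finite set of polynomials on $\mathbb R^N$. The
\emph{observation} at a vector is the list of the signs ($-$, $0$ or
$+$) that they take there. A \emph{controller} is any function $\kappa$
from nonempty finite sequences of observations to $\mathcal M$. From an
initial vector $v_0$ it produces $v_{t+1}=\kappa(o_0\dots o_t)\,v_t$,
where $o_t$ is the observation at $v_t$. We call $o_0\dots o_{T-1}$ the
\emph{history} of length $T$ of $v_0$.

\begin{proposition}
\label{prop:entropy}
If $\mathcal M$ is tame, then the number of histories of length $T$
under any one controller is at most $2^{o(T)}$. The bound depends only
on $\mathcal M$ and $\Phi$.
\end{proposition}

\begin{proof}
Polynomials of degree at most $a\ge1$ in $v$ are linear forms in the
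tensor power $(1,v)^{\otimes a}$. The matrices
$(1\oplus M)^{\otimes a}$, for $M\in\mathcal M$, again form a tame set.
So we may assume that $\Phi$ consists of linear forms.

An \emph{experiment} is a triple $(\kappa,S,T)$ of a controller, a set
$S\subseteq\mathbb R^N$ of initial vectors and a duration. For a history
$h$ of length $t$, let $S_h$ be the set of vectors in $S$ having that
history. Let $M_h$ be the product of the $t$ matrices selected along
$h$, so that $v_t=M_hv_0$ for $v_0\in S_h$. If $t<T$ and $f\in\Phi$, and
$f\circ M_h$ does not have constant sign on $S_h$, we call $f\circ M_h$
a \emph{splitting form}. The \emph{rank} of the experiment is the
dimension of the span of its splitting forms.

Let $n_r(T)$ be the largest number of full-length histories in an
experiment of rank at most $r$ and duration at most $T$. Clearly
$n_0(T)=1$. We show that for $1\le r\le N$ and each fixed $\ell\ge1$,
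\begin{equation}
n_r(T)\le O\bigl((T+1)^{KN}\bigr)\cdot
n_{r-1}(\ell)^{\lceil T/\ell\rceil},
\label{eq:rank}
\end{equation}
where the implied constant may depend on $\ell$. This gives
$\limsup_TT^{-1}\log n_r(T)\le\ell^{-1}\log n_{r-1}(\ell)$ for every
$\ell$. By induction $n_r(T)=2^{o(T)}$ for every $r$, and the case $r=N$
is the proposition.

\smallskip\noindent\textbf{Constants.}
Let $\Phi_\ell$ be the finite set of forms $f\circ M$ with $f\in\Phi$
and $M$ a product of fewer than $\ell$ members of $\mathcal M$. Since it
is finite, there is $\tau>0$ such that, for all linearly independent
$f_1,\dots,f_r\in\Phi_\ell$ and all $v$,
\begin{equation}
\max_j\frac{|f_j(v)|}{\|f_j\|}\ge
\tau\,\mathrm{dist}\Bigl(v,\bigcap_j\ker f_j\Bigr).
\label{eq:tau}
\end{equation}
Fix $0<\delta<\tau/K^2$. Choose a finite set $\Psi$ of linear forms such
that two vectors with the same signs under $\Psi$ are either both zero,
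or both nonzero and within $\delta$ of each other after scaling to unit
length. The coordinates $v_i$ together with the forms $mv_i-jv_{i'}$,
for integers $|j|\le m$ and one large $m$, will do.

\smallskip\noindent\textbf{Classes.}
Take an experiment $(\kappa,S,T)$ of rank at most $r$, and a subspace
$V$ of codimension exactly $r$ on which all its splitting forms vanish.
For $D\in\mathcal D_T$ let $\Pi_D$ be the orthogonal projection with
kernel $DV$. Partition $S$ into \emph{classes} by the signs of all the
forms $\psi\circ\Pi_D\circ D$, for $\psi\in\Psi$ and $D\in\mathcal D_T$.
Since $n$ linear forms on $\mathbb R^N$ have $O(n^N)$ sign patterns,
there are $O((T+1)^{KN})$ classes.

\smallskip\noindent\textbf{Within a class the rank drops.}
Fix a class $Z$ and a history $h$ of length $t<T$ with $Z\cap S_h$
nonempty. Write $M=M_h=UD$ as in the definition of tameness. Consider
the residual experiment, whose controller continues $\kappa$ after $h$,
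whose initial set is $S'=M(Z\cap S_h)$, and whose duration is
$\min(\ell,T-t)$. We claim that its rank is at most $r-1$.

Suppose that it has independent splitting forms $f_1,\dots,f_r$. They
lie in $\Phi_\ell$, and none has constant sign on $S'$. Each
$f_j\circ M$ is a splitting form of the original experiment, so $f_j$
vanishes on $MV$. Comparing dimensions, $\bigcap_j\ker f_j=MV$.

Pick $v\in Z\cap S_h$. If $\Pi_DDv=0$, then the same holds throughout
$Z$, so $Z\subseteq V$ and every $f_j$ vanishes on $S'$, which is
impossible. Otherwise take any $v'\in Z$, and scale $v$ and $v'$ by
positive factors so that $\Pi_DDv$ and $\Pi_DDv'$ have unit length. This
changes no signs. By the definition of the classes,
\[
\mathrm{dist}(Dv,DV)=1,\qquad\mathrm{dist}(D(v-v'),DV)\le\delta .
\]
Applying $U$,
\[
\mathrm{dist}(Mv,MV)\ge1/K,\qquad
\mathrm{dist}(M(v-v'),MV)\le K\delta .
\]
By \eqref{eq:tau} there is a $j$, not depending on $v'$, with
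$|f_j(Mv)|\ge\tau\|f_j\|/K$. But
\[
|f_j(Mv)-f_j(Mv')|\le K\delta\|f_j\|<\tau\|f_j\|/K .
\]
So $f_j$ has constant sign on $S'$, a contradiction. This proves the
claim.

Within a class, then, each history has at most $n_{r-1}(\ell)$
continuations by the next $\ell$ observations, or by the remaining ones
if there are fewer. Multiplying these bounds and summing over the
classes gives \eqref{eq:rank}. \qed
\end{proof}

We now turn to programs, and will state the conclusion once the argument
is finished. Let $P$ be any deterministic finite flowchart over $\cT$,
with $k$ registers. We allow its guards to be Boolean combinations of
integer polynomial inequalities and congruences to fixed moduli. By
quantifier elimination that includes all of $\cB$. We regard a test, a
copy or a whole step as one instruction. Restoring the finitely many
points inside instructions does not affect unwinding. A \emph{move} is a
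step applied to a live record; any other step changes no register.

Suppose that $P$ does not unwind. We will construct an infinite word and
obtain incompatible bounds on the number of its \emph{factors}, meaning
its finite blocks of consecutive letters.

\medskip\noindent\textbf{A recurrent word.}
Let $\Phi_0$ contain the polynomials in the inequalities of the guards,
and the linear forms tested in Table~\ref{tab:type} for each register.
Let $Q$ be a common multiple of the moduli. The \emph{letter} of a
configuration consists of its control point, the residues of all fields
modulo $Q$, and the signs of all members of $\Phi_0$. The letters form a
finite alphabet $A$. When there is a next configuration, the letter
determines the next control point and the integer linear map applied to
the state, and hence the next residues too. It also determines whether
the instruction is a move, and if so on which register and with which
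digit.

Call a word \emph{realisable} if it is spelt by a run of pairwise
distinct consecutive configurations, the last of which has a successor.
Factors of realisable words are realisable. Since $P$ is deterministic
and does not unwind, there are realisable words of every length. So the
infinite words with only realisable factors form a nonempty, closed,
shift-invariant subset of $A^{\mathbb N}$. By Birkhoff's theorem it
contains a \emph{uniformly recurrent} word
$\omega=\omega_0\omega_1\dots$, one in which each factor occurs inside
every sufficiently long factor. Let $F(n)$ be the number of factors of
$\omega$ of length $n$.

\medskip\noindent\textbf{Threads.}
We next remove the effect of copying. For a letter $a$ define a map
$\pi_a$ on the registers. If the instruction copies register $j$ to
register $i$ then $\pi_a(i)=j$, and in all other cases $\pi_a(i)=i$.
Thus the content of $i$ after the instruction is the earlier content of
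$\pi_a(i)$, either unchanged or after one move. Let
$\sigma(a_1\dots a_n)$ be the image of
$\pi_{a_1}\circ\dots\circ\pi_{a_n}$. Then
\[
\sigma(ww')\subseteq\sigma(w),\qquad|\sigma(ww')|\le|\sigma(w')| .
\]
Let $r\ge1$ be the least value of $|\sigma(w)|$ over the factors $w$ of
$\omega$. By uniform recurrence there is $L\ge1$ such that
$|\sigma(w)|=r$ for all factors of length at least $L$. Put
$\sigma_t=\sigma(\omega_t\dots\omega_{t+L-1})$. Then
\[
\sigma_t=\sigma(\omega_t\dots\omega_{t+L})=\pi_{\omega_t}(\sigma_{t+1}),
\]
so $\pi_{\omega_t}$ is a bijection from $\sigma_{t+1}$ to $\sigma_t$.
There are therefore exactly $r$ sequences $(i_t)_{t\ge0}$ with
$i_t\in\sigma_t$ and $i_t=\pi_{\omega_t}(i_{t+1})$. We call them
\emph{threads}. A thread \emph{moves} at time $t$ if $\omega_t$ is a
move on register $i_t$.

In any run that spells a factor of $\omega$, the content of a thread
changes only when the thread moves. Moreover, the content of every
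register at time $t+L$ arises from the content of some thread at time
$t$ by at most $L$ moves.

\medskip\noindent\textbf{There are exponentially many factors.}
Suppose that no thread moves during $n>L$ consecutive times, and take a
run of distinct configurations that spells those $n$ letters. In its
last $n-L$ configurations each register holds one of at most
$r(\nu+1)^L$ records, where $\nu$ is the number of operations. Hence
$n-L\le|A|\,(r(\nu+1)^L)^k$. So there is $G$ such that some thread moves
in each interval $[jG,(j+1)G)$. Assign one such thread to each $j$.

Brown's lemma \cite{Brown} says that when $\mathbb N$ is partitioned
into finitely many sets, one of them contains arbitrarily long
increasing sequences whose consecutive differences have a common bound.
It follows that there are a thread $(i_t)$ and a constant $H$ such that
this thread makes arbitrarily many successive moves with gaps of at most
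$H$.

Given $m$, take $T_m+1$ such moves, and a run that spells a factor
covering them. The contents of the thread just before these moves form a
path of length $T_m$. By Proposition~\ref{prop:variety} its digits
contain $2^m$ different blocks of length $m$. The block that begins with
a move at time $t$ is determined by the factor
$\omega_t\dots\omega_{t+Hm-1}$ and the register $i_{t+Hm}$, since from
these we can trace the thread backwards and read its first $m$ moves.
Therefore
\begin{equation}
k\,F(Hm)\ge2^m\qquad\text{for all }m\ge1 .
\label{eq:many}
\end{equation}

\medskip\noindent\textbf{The threads evolve tamely.}
List the contents of the threads as a vector in $\mathbb R^{5r}$. An
instruction acts on this vector either as the identity, or on one record
by one of the linear pieces of a move. Let $\mathcal M$ be the set of
these matrices. By Table~\ref{tab:type}, a product of $n$ pieces acting
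on one record has the form
\begin{gather*}
u\mapsto(9\beta)^nu,\quad g\mapsto(9\beta)^ng,\quad
y\mapsto3^{n'}(6\beta)^ny,\quad z\mapsto3^{n''}(5\beta)^nz,\\
x\mapsto9^nx+(9\beta)^n(\lambda u+\lambda'g),
\end{gather*}
with integers $0\le n',n''\le n$ and
$|\lambda|,|\lambda'|\le6\beta\sum_{j\ge1}\beta^{-j}<7$. This is a
diagonal map determined by $(n,n',n'')$, followed by the shear
$x\mapsto x+\lambda u+\lambda'g$. The shear and its inverse are
uniformly bounded. Products of at most $T$ members of $\mathcal M$ have
at most $(T+1)^{3r}$ different diagonal parts. So $\mathcal M$ is tame.

\medskip\noindent\textbf{There are subexponentially many factors.}
Fix a word of length $L$. Consider the factors $w_0\dots w_{L+T-1}$ of
$\omega$ that begin with it, and the runs that spell them, counting time
from the start of the factor. Order the threads by their registers at
time $0$, and let $v_t$ list their contents at time $t$, for $t<T$.

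The letters $w_0,\dots,w_{t+L-1}$ determine the register of each thread
at times $0,\dots,t$, and so the member of $\mathcal M$ applied to
$v_t$. They also determine a linear map $\Lambda$ that takes $v_t$ to
the whole state at time $t+L$. Only finitely many maps $\Lambda$ can
arise, since each register is obtained from one thread by at most $L$
moves. Let $\Phi$ be the finite set of all $f\circ\Lambda$ with
$f\in\Phi_0$, and let $o_t$ be the observation of $\Phi$ at $v_t$.

The control point and residues in $w_{t+L}$ are determined by
$w_{t+L-1}$, and its signs are determined by $\Lambda$ and $o_t$. By
induction, $o_0\dots o_t$ determines $w_0\dots w_{t+L}$ and the matrix
applied to $v_t$. So all these runs obey a single controller, which we
define arbitrarily on sequences that do not occur, and the history
$o_0\dots o_{T-1}$ determines the factor. By
Proposition~\ref{prop:entropy},
\[
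F(L+T)\le|A|^L\,2^{o(T)} .
\]
That contradicts \eqref{eq:many}, and the argument is complete. \qed

\begin{theorem}[Unwinding]
\label{thm:unwind}
Every deterministic, non-recursive program over $\cT$ unwinds. This
remains true if its guards may be arbitrary Boolean combinations of
Presburger formulae and integer polynomial inequalities in the fields of
all its registers.
\end{theorem}

Combining this with Proposition~\ref{prop:floyd} gives the counterpart
of Theorem~\ref{thm:inc}.

\begin{theorem}[Completeness and expressiveness]
\label{thm:comp}
For well-formed deterministic programs over $\cT$, with guards and
assertions in $\cB$, every true triple is derivable in NRB, weakest
preconditions are effectively expressible in $\cB$, and the truth of
triples is decidable.
\end{theorem}

The large number of operations in $\cT$ is only a convenience.

\begin{corollary}
Theorems~\ref{thm:inc}--\ref{thm:comp} also hold for a data type with
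six fields and two operations. Two is the least possible: over a data
type with one operation, if all deterministic programs unwind then all
programs do.
\end{corollary}

\begin{proof}
Number the steps $0,\dots,\nu-1$ and add a selector field $s$. When
$0\le s<\nu$, one operation increments $s$ modulo $\nu$, and the other
applies step number $s$. Otherwise both do nothing. A nondeterministic
program can select any step, so the proof of Theorem~\ref{thm:inc} goes
through once $p_n$ requires the selectors to be in range.

A deterministic program over this type is simulated by a deterministic
flowchart over $\cT$. The flowchart keeps the initial selectors in extra
registers that it never changes. For each original register its control
point records either the selector, if that is in range, or which initial
selector it equals. The simulated configuration is a function of the
simulating one, so unwinding carries over, and
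Proposition~\ref{prop:floyd} applies again.

If there is just one operation and the loop that repeats it unwinds,
then its orbits have bounded size. In any program, each register always
holds a member of the orbit of one of the initial records. So every
program unwinds. \qed
\end{proof}

Some restriction on guards is needed in Theorem~\ref{thm:unwind}. With
arbitrary decidable guards, a program could look $u$ steps ahead and
choose a step that survives longest. By Proposition~\ref{prop:paths} and
scaling, it would then make unboundedly many moves as its input varied.

\section{Summary}

We have given a piecewise linear data type over which all deterministic,
non-recursive programs unwind, even with copying and polynomial guards,
while nondeterministic programs simulate counter machines. With
Presburger guards and assertions, NRB is complete for the former, and no
sound, effective logic is complete for the latter. A completeness
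theorem for nondeterministic programs over a given data type therefore
needs a hypothesis beyond completeness and expressiveness for the
deterministic ones.

\begin{thebibliography}{99}

\bibitem{BT}
J.~A. Bergstra and J.~V. Tucker.
Some natural structures which fail to possess a sound and decidable
Hoare-like logic for their while-programs.
\emph{Theoret. Comput. Sci.}, 17:303--315, 1982.

\bibitem{BHT}
P.~Berman, J.~Y. Halpern, and J.~Tiuryn.
On the power of nondeterminism in dynamic logic.
In \emph{Proc. ICALP 1982}, LNCS 140. Springer, 1982.

\bibitem{BP}
P.~T. Breuer and S.~J. Pickin.
Soundness and completeness of the NRB verification logic.
arXiv:1306.5585, 2013.

\bibitem{Brown}
T.~C. Brown.
An interesting combinatorial method in the theory of locally finite
semigroups.
\emph{Pacific J. Math.}, 36:285--289, 1971.

\bibitem{Buzzi}
J.~Buzzi.
Piecewise isometries have zero topological entropy.
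\emph{Ergodic Theory Dynam. Systems}, 21:1371--1377, 2001.

\bibitem{Cook}
S.~A. Cook.
Soundness and completeness of an axiom system for program verification.
\emph{SIAM J. Comput.}, 7:70--90, 1978.

\bibitem{CR}
S.~A. Cook and C.~W. Rackoff.
Space lower bounds for maze threadability on restricted machines.
\emph{SIAM J. Comput.}, 9:636--652, 1980.

\bibitem{HL}
G.~H. Hardy and J.~E. Littlewood.
Notes on the theory of series (XXIV): a curious power-series.
\emph{Proc. Cambridge Philos. Soc.}, 42:85--90, 1946.

\bibitem{Kari}
J.~Kari.
A small aperiodic set of Wang tiles.
\emph{Discrete Math.}, 160:259--264, 1996.

\bibitem{Kf}
A.~J. Kfoury.
Definability by deterministic and non-deterministic programs (with
applications to first-order dynamic logic).
\emph{Inform. and Control}, 65:98--121, 1985.

\bibitem{KR}
B.~Kruglikov and M.~Rypdal.
A piece-wise affine contracting map with positive entropy.
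arXiv:math/0504187, 2005.

\bibitem{Minsky}
M.~L. Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{SS}
A.~D. Scott and A.~D. Sokal.
The repulsive lattice gas, the independent-set polynomial, and the
Lov\'asz local lemma.
\emph{J. Stat. Phys.}, 118:1151--1261, 2005.

\bibitem{Sto}
A.~P. Stolboushkin.
On the expressive power of some dynamic logics.
\emph{Math. USSR-Sbornik}, 53(2):411--419, 1986.

\bibitem{ST}
A.~P. Stolboushkin and M.~A. Taitslin.
Deterministic dynamic logic is strictly weaker than dynamic logic.
\emph{Inform. and Control}, 57:48--55, 1983.

\bibitem{Urz}
P.~Urzyczyn.
Deterministic context-free dynamic logic is more expressive than
deterministic dynamic logic of regular programs.
\emph{Fund. Inform.}, 10(2):123--141, 1987.

\end{thebibliography}

\end{document}
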